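# Relaxation of correlated synapses: a lower bound that is sharp for almost every learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time that the mean of $K$ clipped synapses needs to reach its stationary law, in total variation, in the model of Mannarelli, Nardulli and Stramaglia. The neurons are sampled independently with fixed magnetization $m$ and activity $Q$, where $0<m<Q$, and the learning rate $q$ is fixed as $K\to\infty$. For every $q$ we prove that relaxation from the worst initial state takes at least $(1-o(1))\ln K/(2Q\max\{\chi,H\})$ steps. Here $\chi=-\ln(1-qQ)$ and $H$ is the entropy of the sign of an active neuron. For almost every $q$ the bound is attained, with a cutoff, so that almost all slow rates ($\chi<H$) share the same relaxation time to leading order. A dense set of slow rates is exceptional, and a bound $C\ln K$ with one constant for all $q$ would solve Lehmer's problem for Salem numbers. The main step is an equidistribution theorem for finite Bernoulli convolutions at the optimal exponential scale, valid for almost every contraction ratio with $\chi<H$.

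PACS numbers: 87.10.+e, 02.50.Ga, 05.45.Df

&nbsp;

Networks whose synapses change along with their neurons have been treated with replicas when the two time scales are widely separated [1], and with dynamical mean-field theory when they are not [2]. For discrete synapses with stochastic learning [3], Lattanzi et al. [4] chose the learning rate $q$ so small that different synapses could be regarded as independent. Mannarelli, Nardulli and Stramaglia [5] instead held $q$ fixed while the connectivity $K$ grows. The synapses of a neuron are then correlated at all orders, and their mean evolves by a random choice among three affine maps. If the statistics of the neurons are constant, its law converges weakly to an invariant distribution, which Fig. 1 of [5] compares with simulations. For a closely related rule, Amit and Huang [6] and Helson [7] expressed the laws at finite $K$ as binomial mixtures, and Helson bounded the total variation distance from equilibrium by means of the spectral gap. A gap of order $q$ suggests a relaxation time of order $q^{-1}\ln K$.

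Here we ask how far the convergence found in [5] can be strengthened: how soon does the whole law of the finite system reach equilibrium? We prove a lower bound for every $q$ and show that it is sharp for almost every $q$. For typical slow learning, the answer is set by the entropy of the postsynaptic neuron rather than by the gap. Entropic mixing times are known for other chains [8], the closest being affine random walks modulo an integer [9].

The system is the one simulated in Fig. 1 of [5]. Fix $0<m<Q\le1$ and $0<q<1$. A neuron $s_0$ receives inputs $s_1,\dots,s_K$ through synapses $J_\alpha=\pm1$. At each step all $K+1$ neurons are drawn afresh and independently from $\{0,\pm1\}$, with mean $m$ and mean square $Q$. Each synapse with $s_0s_\alpha\ne0$ is then overwritten by this product, independently with probability $q$.

The mean $x_t=K^{-1}\sum_\alpha J_\alpha(t)$ is a Markov chain on $\Omega_K=\{-1,-1+2/K,\dots,1\}$. We write $P_t^y$ for its law when $x_0=y$, and $\pi_K$ for its stationary law. With $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$, the distance from equilibrium is
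$$D_K(t)=\max_{y\in\Omega_K}\|P_t^y-\pi_K\|.$$
There is a *cutoff* at $T=T(K)$ if, for every $\epsilon\in(0,1)$, this distance tends to $1$ for $t\le(1-\epsilon)T$ and to $0$ for $t\ge(1+\epsilon)T$. Limits are taken as $K\to\infty$ with $m,Q,q,\epsilon$ fixed. The positive constants $C,c$ may depend on fixed parameters and may change from line to line.

Let us set
$$u=\frac mQ,\quad p=\frac{1+u}2,\quad \lambda=1-qQ,\quad \chi=-\ln\lambda,\quad H=-p\ln p-(1-p)\ln(1-p).$$
Let $w_0,w_1,\dots$ be independent signs, equal to $+1$ with probability $p$, and put
$$X_n=u(1-\lambda)\sum_{i=0}^{n-1}w_i\lambda^i,\qquad X=X_\infty. \tag{1}$$
All these variables lie in $[-u,u]$. The three maps of [5] are the identity and $x\mapsto\lambda x\pm qm$, with weights $1-Q$, $Qp$ and $Q(1-p)$. Their invariant distribution $\rho_\infty$ is therefore the law of $X$, a biased Bernoulli convolution. With $S$ denoting Shannon entropy, its Garsia entropy [10] is
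$$H_\lambda=\inf_{n\ge1}S(X_n)/n\le H.$$
The results are expressed through the times
$$T_K(h)=\frac{\ln K}{2Qh}.$$

**(I)** *For every $q$ and every $\epsilon\in(0,1)$,*
$$D_K(t)\to1\quad\text{if }t\le(1-\epsilon)\,T_K(\max\{\chi,H_\lambda\}), \tag{2}$$
$$D_K(t)\to0\quad\text{if }t\ge(1+\epsilon)\,T_K(\chi). \tag{3}$$

**(II)** *There is a Lebesgue null set $E\subset(0,1)$, independent of $m$ and $Q$, with the following property. Suppose that $\lambda\notin E$ and $\chi<H$. Let $\rho^{[K]}$ be the law of $X$ rounded to the nearest point of $\Omega_K$. Then, for every $\epsilon\in(0,1)$,*
$$\max_y\|P_t^y-\rho^{[K]}\|\le CK^{-c}\quad\text{if }t\ge(1+\epsilon)\,T_K(H), \tag{4}$$
$$\min_y\|P_t^y-\pi_K\|\to1\quad\text{if }t\le(1-\epsilon)\,T_K(H). \tag{5}$$

**(III)** *Among the rates with $\chi<H$, those with $H_\lambda<H$ are dense. At each of them the time in (2) exceeds $T_K(H)$ by a constant factor. Moreover, let $\theta>1$ be an algebraic integer whose other conjugates have modulus at most $1$, that is, a Pisot or Salem number. For every integer $k\ge1$ such that*
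$$q_k=(1-\theta^{-1/k})/Q$$
*is less than $1$, the rate $q_k$ gives $D_K(t)\to1$ for $t\le(1-\epsilon)T_K(\ln\theta)$.*

Letting $t\to\infty$ in (4) gives $\|\pi_K-\rho^{[K]}\|\le CK^{-c}$. For almost every slow rate, this proves the kind of agreement seen in Fig. 1 of [5]. Together, (I) and (II) show that for almost every $q$ there is a cutoff at
$$\frac{\ln K}{2Q\max\{\chi,H\}}. \tag{6}$$
When $\chi\ge H$ there are no exceptions. When $\chi<H$, the learning rate drops out of (6).

As an example, take the values $Q=0.8$ and $m=0.5$ used in [5]. For almost every $q<0.478$ the cutoff is at about $1.30\ln K$, whereas $T_K(\chi)$ is about $12.7\ln K$ near $q=0.06$. Now let $\theta=1.17628\ldots$ be Lehmer's Salem number [11]. At the nearby rate $q_3=0.06585\ldots$, relaxation takes more than $3.84\ln K$ steps for large $K$.

By (III), the upper bound cannot be extended to all rates, even with a worse constant, without an arithmetic consequence. Suppose that, for some $m$ and $Q$, a single constant $C_0$ gave $D_K(\lceil C_0\ln K\rceil)\to0$ for every $q$. Every Salem number would then satisfy $\ln\theta\ge1/(2QC_0)$, which would settle Lehmer's problem for these numbers. The connection between Garsia entropy and Lehmer's problem is due to Breuillard and Varjú [12].

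We begin the proofs with the mixture representation, as in [6,7]. Let $n$ be the number of steps up to time $t$ at which $s_0\ne0$. It is binomial with parameters $t$ and $Q$. The nonzero values of $s_0$, latest first, may be taken to be $w_0,\dots,w_{n-1}$, with the sequence $w$ independent of $n$.

Given the history of $s_0$, the synapses are independent, and each of these $n$ steps changes the mean $z$ of a synapse into $\lambda z+(1-\lambda)us_0$. Hence
$$\mathbb E[J_\alpha(t)\mid n,w]=X_n+\lambda^nJ_\alpha(0). \tag{7}$$
Sending $t\to\infty$ shows that $\pi_K$ is the law of the mean of $K$ signs which, given $w$, are independent with mean $X$. Hoeffding's inequality gives
$$\mathbb P\big(|x_t-X_n-\lambda^ny|>r\big)\le2e^{-Kr^2/2}, \tag{8}$$
and the same bound holds at equilibrium with $n=\infty$.

To prove (3), fix $n$ and $w$ and compare the two product laws just described. The relative entropy of a sign with mean $z'$ with respect to one with mean $z$ is at most $(z-z')^2/(1-z^2)$. That of the products is thus at most $4K\lambda^{2n}/(1-u^2)$. For $t$ as in (3), we have $K\lambda^{2n}\le K^{-\epsilon/2}$ with probability tending to $1$. Pinsker's inequality and averaging over $n,w$ give (3).

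Let us now prove the lower bound (2). Self-similar measures are exact dimensional [13]. This means that there is $\Delta\in[0,1]$ such that
$$\lim_{\ell\to0}\frac{\ln\rho_\infty([z-\ell,z+\ell])}{\ln\ell}=\Delta\quad\text{for }\rho_\infty\text{-almost every }z.$$
Fix a small $\eta>0$ and put $r=K^{-1/2}\ln K$. Let $G$ be the set of $z$ for which
$$\ell^{\Delta+\eta}\le\rho_\infty([z-\ell,z+\ell])\le\ell^{\Delta-\eta}\quad\text{for all }0<\ell\le1/\ln K. \tag{9}$$
Then $\rho_\infty(G)\to1$. Writing $A^r$ for the $r$-neighbourhood of a set $A$, we obtain $\pi_K(G^r)\to1$ from (8).

Suppose first that $\Delta<1$. We show that $D_K(t)\to1$ for all $t\le(1-\epsilon)T_K(\chi)$, a range which includes that of (2). For such $t$, with probability tending to $1$,
$$\lambda^n\ge R:=K^{-1/2+\epsilon/4}.$$
Let $I$ be any interval of length $R$. In $G\cap I^{3r}$ choose a maximal family of points with mutual distances greater than $2r$. The intervals of radius $r$ around them are disjoint, and for large $K$ they all lie within $2R$ of any one of the points. By (9), there are at most $(2R)^{\Delta-\eta}r^{-\Delta-\eta}$ points. The intervals of radius $5r$ around them cover $G^{3r}\cap I$. The fraction of $I$ occupied by $G^{3r}$ is therefore at most
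$$C(r/R)^{1-\Delta}K^\eta,$$
which tends to $0$ if $\eta<\epsilon(1-\Delta)/4$.

Choose $y'$ uniformly in $[-1,1]$ and start the chain at the nearest point $y\in\Omega_K$. Given $n$ and $w$, the point $X_n+\lambda^ny'$ is uniform on an interval of length $2\lambda^n$. It thus belongs to $G^{3r}$ with probability tending to $0$, and (8) gives $\mathbb P(x_t\in G^r)\to0$. Some deterministic choice of $y$ then has $P_t^y(G^r)\to0$, as required.

Suppose next that $\Delta=1$. We show that, for every positive $h\ge H_\lambda$,
$$\min_y\|P_t^y-\pi_K\|\to1\quad\text{if }t\le(1-\epsilon)T_K(h). \tag{10}$$
With probability tending to $1$ we have $n\le n_*:=\lfloor(1-\epsilon/2)\ln K/(2h)\rfloor$. Choose $b$ with $S(X_b)<b(h+\eta)$. The block sums $\sum_{i<b}w_{jb+i}\lambda^i$ are independent and identically distributed, with entropy $S(X_b)$. Apply the law of large numbers to the logarithms of their probabilities. It shows that, with probability tending to $1$, the list of the first $\lfloor n_*/b\rfloor$ block sums belongs to a fixed set of at most $e^{n_*(h+\eta)}$ lists.

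For $n\le n_*$, the point $X_n+\lambda^ny$ is determined by this list, by $n$, and by fewer than $b$ further signs. For each $y$ there is consequently a set $A$ with
$$|A|\le(n_*+1)2^be^{n_*(h+\eta)}$$
such that $P_t^y(A^r)\to1$, uniformly in $y$. On the other hand, an interval of length $4r$ that meets $G$ has mass at most $(4r)^{1-\eta}$. By (8),
$$\pi_K(A^r)\le o(1)+\rho_\infty(G\cap A^{2r})\le o(1)+|A|(4r)^{1-\eta}.$$
The last term tends to $0$ once $\eta$ is so small that $(1-\epsilon/2)(1+\eta/h)<1-\eta$. This proves (10). The choice $h=\max\{\chi,H_\lambda\}$ completes the proof of (I).

We turn to (II). Let $\nu_n$ be the law of $\sum_{i<n}w_i\lambda^i$, and let $U_r$ be the uniform density on $[-r,r]$. The following equidistribution theorem is proved in the Appendix.

*There is a null set $E\subset(0,1)$ such that, for every $\lambda\in(0,1)\setminus E$, every $p\in(0,1)$ with $\chi<H$, and every $\epsilon>0$, the measure $\nu_\infty$ has a density and*
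$$\|U_r*\nu_n-\nu_\infty\|_1\le Cr^c\quad\text{whenever }0<r<1,\quad\frac{1+\epsilon}H\ln\frac1r\le n\le\infty. \tag{11}$$

The omitted tail of the series has size of order $\lambda^n$. Equation (11) says that the atoms of $\nu_n$ are evenly spread at exponentially smaller scales, down to $e^{-Hn/(1+\epsilon)}$. The exponent $H$ is optimal, since $e^{Hn+o(n)}$ atoms carry nearly all the mass.

The existence of the density for almost every such $\lambda$ is known [14,15], and recent preprints treat rational and algebraic parameters [16]. What is new in (11), to our knowledge, is the range of finite $n$. The closest earlier result is the averaged bound on pair correlations at scale $2^{-n}$ proved by Benjamini and Solomyak [17] for $p=1/2$. It relies on transversality and requires $\lambda<0.668$, which here means $qQ>0.332$.

Since $\rho_\infty$ has a density, $\Delta=1$, and (5) follows from (10) with $h=H$.

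For (4) it suffices, after renaming $\epsilon$, to take $t\ge(1+4\epsilon)T_K(H)$ with $\epsilon<1$. Chernoff's bound gives $n\ge(1+3\epsilon)\ln K/(2H)$, except with probability $CK^{-c}$. Fix such an $n$, and note that $\lambda^n\le K^{-c}$. We write $\approx$ between two random variables whose laws are within $CK^{-c}$ in total variation, uniformly in $n$ and $y$.

A sum of independent $\{0,1\}$ variables with total variance $\sigma^2$ is within $C/\sigma$, in total variation, of the Gaussian with the same mean and variance rounded to the nearest integer. Here $C$ is absolute [18, Theorem 7.1]. By (7), given $w$, the variable $x_t$ has mean $X_n+\lambda^ny$ and variance $(1-X_n^2+O(\lambda^n))/K$. Dropping the last error term changes the Gaussian law by $O(\lambda^n)$. Thus $x_t\approx[\Gamma(X_n)]$, where the brackets denote rounding to $\Omega_K$,
$$\Gamma(z)=z+\lambda^ny+Z\sqrt{(1-z^2)/K},$$
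and $Z$ is an independent standard Gaussian. It remains to show that $\Gamma(X_n)\approx X$.

Let $U$ be uniform on $[-1,1]$ and independent of everything else, and now take $r=K^{-(1+\epsilon)/2}$. For $|z|,|z'|\le(1+u)/2$, the Gaussian laws of $\Gamma(z)$ and $\Gamma(z')$ differ by at most $C\sqrt K|z-z'|$. Since $(1+\epsilon)^2\le1+3\epsilon$, we may also apply (11), rescaled by $u(1-\lambda)$. These two facts give
$$\Gamma(X_n)\approx\Gamma(X_n+rU)\approx\Gamma(X).$$

Next put $\tau=\lambda^n+K^{-1/4}$ and $X'=X+\sqrt\tau\,U$. Then $X'\approx X$, by (11) with $n=\infty$. Condition on $X$ and $Z$, discarding the event $|Z|>K^{1/4}$, whose probability is at most $K^{-1/2}$. The variable $X'$ is uniform on an interval of length $2\sqrt\tau$. On that interval both $\Gamma(z)-z$ and $\Gamma'(z)-1$ are $O(\tau)$, so applying $\Gamma$ changes the conditional law by $O(\sqrt\tau)$. Therefore
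$$\Gamma(X)\approx\Gamma(X')\approx X'\approx X,$$
which proves (4).

Let us finally consider the exceptional rates in (III). If $\lambda$ is a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$, two sign sequences of some length $n$ give the same $X_n$. Then $H_\lambda\le S(X_n)/n<H$. Such roots are dense in $(1/2,1)$ [17, proof of Theorem 2.2], and $\chi<H$ implies $\lambda>1/2$. This proves the first assertion.

The second follows from Garsia's separation argument [10]. Let $g$ be the degree of $\theta$. Two distinct values of $\sum_{i<n}\pm\theta^i$ differ by a nonzero algebraic integer, whose images under the other $g-1$ embeddings of $\mathbb Q(\theta)$ have modulus at most $2n$. Its norm is a nonzero integer, so the two values are at least $(2n)^{1-g}$ apart. There are thus at most $Cn^{g-1}\theta^n$ values.

For $\lambda=\theta^{-1/k}$, sorting the indices in (1) modulo $k$ shows that $X_{kn}$ is determined by $k$ such sums. Hence $H_\lambda\le\ln\theta$. Since also $\chi\le\ln\theta$, (2) gives (III). For $k=1$ we even have $H_\lambda\le\chi$, and the cutoff is exactly at $T_K(\chi)$.

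The result (II) also tells us which orders of synaptic correlation matter at a given time. Start with all synapses equal to $+1$ in an infinite system. Any $k$ of them form a copy of the system with $K=k$. By exchangeability, their joint law is exactly as far from equilibrium as the law of their mean, and this distance is nondecreasing in $k$. Under the assumptions of (II), as $t\to\infty$, it tends to $0$ for $k\le e^{2QH(1-\epsilon)t}$ and to $1$ for $k\ge e^{2QH(1+\epsilon)t}$.

This does not mean that a stored pattern is erased sooner. If the initial signs are balanced, (7) shows that $K^{-1}\sum_\alpha J_\alpha(0)J_\alpha(t)$ has conditional mean $\lambda^n$ and conditional variance at most $1/K$. The pattern thus remains detectable until $(1-\epsilon)T_K(\chi)$.

In summary, for independently sampled neurons the synaptic order parameter of [5] cannot relax from its worst initial state before the time (6), and for almost every learning rate it relaxes at that time. Feedback from the synapses to the neurons is not covered. The estimates are asymptotic in $K$ and are not uniform as $q\to0$. The proof does not exhibit a particular slow rate with $\lambda\notin E$, and at the exceptional rates with $H_\lambda>\chi$ it leaves a gap between (2) and (3).

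## Appendix

Here we prove (11). The *spectrum* of a function means the support of its Fourier transform.

We use the decoupling theorem of Bourgain, Demeter and Guth [19] in the following form. For every integer $k\ge1$ and every $\eta>0$ there is a constant $C$ with this property. If $f_1,\dots,f_N$ are Schwartz functions on $\mathbb R^k$, and the spectrum of $f_i$ lies within distance $N^{-k}$ of the arc $\{(v,v^2,\dots,v^k):(i-1)/N\le v\le i/N\}$, then
$$\Big\|\sum_if_i\Big\|_{k(k+1)}\le CN^\eta\Big(\sum_i\|f_i\|_{k(k+1)}^2\Big)^{1/2}. \tag{12}$$

The first step below is a high-frequency version of the restricted projection estimate of Gan, Guo and Wang [20]. It follows their method, including an iteration due to Pramanik and Seeger [21]. In the second step, a bounded order of vanishing replaces transversality, as in [22]. Related estimates for curves with bounded order of tangency are due to Zahl [23].

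For a function $f$ on the line put $f_\delta(x)=\delta^{-1}f(x/\delta)$. Choose a Schwartz function $\Phi$ whose Fourier transform is $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $\psi=\Phi-\Phi_2$ has spectrum in $\{1/2\le|\xi|\le2\}$, and $\psi_\delta=\Phi_\delta-\Phi_{2\delta}$.

*Step 1: polynomials of fixed degree.* Fix $d\ge1$, $\eta>0$ and a cube in $\mathbb R^{d+1}$. Put $P=d(d+1)$ and $\gamma(v)=(1,v,\dots,v^d)$. Let $0<\delta<1$, and let $Y$ be a nonempty subset of the cube with mutual distances at least $\delta$. Denote by $\mu_v$ the law of $\gamma(v)\cdot\mathbf y$ for $\mathbf y$ uniform in $Y$. We claim that
$$\int_0^1\|\psi_\delta*\mu_v\|_1\,dv\le C\delta^{-\eta}(\delta|Y|)^{-1/P}, \tag{13}$$
with $C$ independent of $\delta$ and $Y$.

Fix a multiple $L$ of $d!$ with $d/L\le\eta/2$. Put $N=\lfloor\delta^{-1/L}\rfloor$, so that $N^L\le\delta^{-1}\le(2N)^L$. Let $c_0>0$ be small in terms of $d$.

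Using a partition of unity in frequency, made of translates of one dilated bump, split $\psi$ into at most $CN^d\le C\delta^{-\eta/2}$ pieces $\psi^*$. Each piece has $\|\psi^*\|_1\le C$, and its spectrum lies in $\{\sigma\xi_0:|\sigma-1|\le c_0N^{-d}\}$ for some $\xi_0$ with $1/2\le|\xi_0|\le2$. It suffices to prove (13) for one piece, with $\eta/2$ in place of $\eta$.

By duality there is a measurable function $g(v,x)$, bounded by $1$ in modulus, such that
$$\int_0^1\|\psi^*_\delta*\mu_v\|_1\,dv=\frac1{|Y|}\sum_{\mathbf y\in Y}\int_0^1g^v(\gamma(v)\cdot\mathbf y)\,dv,\qquad g^v(z)=\int g(v,x)\psi^*_\delta(x-z)\,dx. \tag{14}$$
Choose a Schwartz function $\phi$ on $\mathbb R^{d+1}$ with $|\phi|\ge1$ on the cube and with spectrum in the ball of radius $c_0$ about the origin. For an interval $V\subset[0,1]$ define
$$F_V(\mathbf y)=\frac{\phi(\mathbf y)}{|V|}\int_Vg^v(\gamma(v)\cdot\mathbf y)\,dv.$$
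This is a Schwartz function with $|F_V|\le C|\phi|$. Its spectrum consists of points
$$-\delta^{-1}\xi_0\big(\sigma\gamma(v)+\mathbf e\big),\qquad v\in\overline V,\quad|\sigma-1|\le c_0N^{-d},\quad|\mathbf e|\le2c_0\delta. \tag{15}$$

Let $M_j(k)$ be the average of $\int|F_V|^{k(k+1)}$ over the $N^j$ equal subintervals $V$ of $[0,1]$. For $1\le j\le L$, put $k_j=\min\{d,\lfloor L/j\rfloor\}$. We show that
$$M_{j-1}(k_j)\le CN^{\eta-k_j(k_j+1)/2}M_j(k_j). \tag{16}$$

Write $k=k_j$ and take $V=[v_0,v_0+\ell]$ with $\ell=N^{1-j}$. Let $A$ be the invertible matrix satisfying $A\gamma(v)=\gamma(\tilde v)$, where $\tilde v=(v-v_0)/\ell$. With coordinates numbered from $0$, the binomial formula gives $|(A\mathbf e)_i|\le2^i\ell^{-i}|\mathbf e|$. Also,
$$\delta\le N^{-L}\le N^{-jk}=\ell^kN^{-k}.$$
For small $c_0$, the coordinates $1,\dots,k$ of $A(\sigma\gamma(v)+\mathbf e)$ therefore lie within $N^{-k}$ of $(\tilde v,\dots,\tilde v^k)$.

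Now $F_V=N^{-1}\sum_{V'}F_{V'}$, the sum running over the $N$ equal subintervals of $V$. Make the linear change of variables that acts on frequencies by $-\delta\xi_0^{-1}A$. Apply (12), with $\eta/(k(k+1))$ in place of $\eta$, in the variables $1,\dots,k$ while the others are held fixed. Raise to the power $k(k+1)$, use Hölder's inequality in $V'$, and integrate over the other variables. The Jacobians cancel, and we obtain
$$\int|F_V|^{k(k+1)}\le CN^{\eta-k(k+1)/2}\,\frac1N\sum_{V'}\int|F_{V'}|^{k(k+1)}.$$
Averaging over $V$ gives (16).

Since $|F_V|\le C|\phi|$, we have $M_j(k)\le CM_j(k')\le C$ for $d\ge k\ge k'\ge1$. The sequence $k_j$ is nonincreasing and starts at $d$, so (16) can be iterated. The exponents add up to
$$\sum_{j=1}^L\frac{k_j(k_j+1)}2=\sum_{k=1}^dk\,\#\{j:k_j\ge k\}=\sum_{k=1}^dk\,\frac Lk=dL.$$
Thus $F=F_{[0,1]}$ satisfies $\int|F|^P\le CN^{(\eta-d)L}\le C\delta^{d-\eta}$.

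By (15), the spectrum of $F$ lies in a ball of radius $C/\delta$ about the origin. Hence $F$ equals its convolution with $\delta^{-d-1}\Theta(\cdot/\delta)$, for a fixed Schwartz function $\Theta$. Hölder's inequality and the separation of $Y$ give
$$\sum_{\mathbf y\in Y}|F(\mathbf y)|^P\le C\delta^{-d-1}\int|F|^P\le C\delta^{-1-\eta}.$$
The expression (14) is at most
$$\frac1{|Y|}\sum_{\mathbf y\in Y}|F(\mathbf y)|\le C\delta^{-\eta/P}(\delta|Y|)^{-1/P}.$$
As $P\ge2$, this proves (13).

*Step 2: sums of signs.* For $w\in\{\pm1\}^n$ put $f^w(\lambda)=\sum_{i<n}w_i\lambda^i$. For $W\subset\{\pm1\}^n$, let $\nu_{W,\lambda}$ be the law of $f^w(\lambda)$ with $w$ uniform in $W$. Fix $0<a<b<1$ and $0<\kappa<1$, and suppose that
$$a^n\ge\delta^{1-\kappa},\qquad|W|\ge\delta^{-1-\kappa}. \tag{17}$$
We claim that, for small $\delta$,
$$\int_a^b\|\psi_\delta*\nu_{W,\lambda}\|_1\,d\lambda\le C\delta^c, \tag{18}$$
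where the constants and the smallness condition depend only on $a,b,\kappa$.

Let $\mathcal B$ be the family of power series with coefficients in $\{0,\pm1\}$ and nonzero constant term. It is compact for locally uniform convergence in the unit disc, and none of its members vanishes identically. The open sets
$$\Big\{(g,\lambda):\max_{0\le i\le k}|g^{(i)}(\lambda)|>1/k\Big\},\qquad k=1,2,\dots,$$
increase and cover $\mathcal B\times[a,b]$. One of them, with index $k_0$, is therefore the whole space.

The derivatives of each fixed order are uniformly bounded on $[a,b]$. Taylor's formula of order $k_0$ and the equivalence of norms on polynomials of degree at most $k_0$ then give
$$\max_I|g|\ge c\ell^{k_0} \tag{19}$$
for every $g\in\mathcal B$ and every interval $I\subset[a,b]$ of sufficiently small length $\ell$.

Only now do we choose the degree, taking $d\ge4k_0/\kappa$. Divide $[a,b]$ into equal intervals whose length $\ell$ lies between $\frac12\delta^{2/(d+1)}$ and $\delta^{2/(d+1)}$. On one of them, $I=[\lambda_0,\lambda_0+\ell]$, Taylor's formula gives
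$$f^w(\lambda_0+\ell v)=\gamma(v)\cdot\mathbf y_w+O(\delta^2),\qquad0\le v\le1. \tag{20}$$
The error is uniform in $n$ and $w$, and the vectors $\mathbf y_w$ lie in a fixed cube.

If $w\ne w'$, then $f^w(\lambda)-f^{w'}(\lambda)=2\lambda^ig(\lambda)$ for some $i<n$ and $g\in\mathcal B$. By (17) and (19),
$$\max_I|f^w-f^{w'}|\ge ca^n\ell^{k_0}\ge c\delta^{1-\kappa/2}.$$
Comparison with (20) shows that $|\mathbf y_w-\mathbf y_{w'}|\ge\delta$ for small $\delta$.

We may thus apply (13) to $Y=\{\mathbf y_w:w\in W\}$, with $\eta=\kappa/(2P)$. Moving the atoms of a probability measure by $O(\delta^2)$ changes its convolution with $\psi_\delta$ by $O(\delta)$ in $L^1$. The average over $I$ of the integrand in (18) is therefore at most $C\delta^{\kappa/(2P)}+C\delta$. Summing over the intervals proves (18).

*Step 3: the exceptional set.* A *class* is the set of all sign sequences with a given length and a given number of plus signs. For $\delta=2^{-j}$, at most $Cj^2$ classes satisfy (17). By (18), Markov's inequality and the Borel–Cantelli lemma, almost every $\lambda\in[a,b]$ has the following property: for all large $j$ and all these classes,
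$$\|\psi_\delta*\nu_{W,\lambda}\|_1\le\delta^c. \tag{21}$$
Let $E$ be the union of the exceptional null sets over all rational $a,b,\kappa$. It does not depend on $p$.

Fix $\lambda\notin E$ and $p$ with $\chi<H$. It suffices to treat $\epsilon$ so small that $(1+\epsilon)\chi<H$. Choose rationals $a<\lambda<b$ and $\kappa<\epsilon$ in $(0,1)$ such that
$$(1+\epsilon)\ln(1/a)<(1-\kappa)H.$$
For dyadic $\delta$ put $n(\delta)=\lceil(1+\epsilon)H^{-1}\ln(1/\delta)\rceil$. The first condition in (17) holds for $n=n(\delta)$ and small $\delta$.

A class of this length that violates the second condition has fewer than $e^{nH(1+\kappa)/(1+\epsilon)}$ elements. By Stirling's formula, its proportion of plus signs is bounded away from $p$. By Hoeffding's inequality, such classes have total probability at most $C\delta^c$. Conditional on its class, the sign sequence is uniform, so (21) yields
$$\|\psi_\delta*\nu_n\|_1\le C\delta^c \tag{22}$$
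for $n=n(\delta)$. Convolution with a probability measure does not increase the $L^1$ norm. Hence (22) holds for all $n(\delta)\le n\le\infty$.

*Step 4: summing the scales.* Summing (22) over dyadic scales, with $n=\infty$, shows that $\nu_\infty$ has a density and that
$$\|\Phi_\delta*\nu_\infty-\nu_\infty\|_1\le C\delta^c. \tag{23}$$

Now let $n\ge n(\delta)$, so that $\lambda^n\le\delta^{\chi/H}$. Take a dyadic $\delta'\ge\delta$ comparable to $\delta^{\chi/(2H)}$. Summing (22) over the scales between $\delta$ and $\delta'$ gives
$$\|(\Phi_\delta-\Phi_{\delta'})*\nu_n\|_1\le C\delta'^{\,c}.$$
Coupling the finite sum with the infinite series gives
$$\|\Phi_{\delta'}*(\nu_n-\nu_\infty)\|_1\le C\lambda^n/\delta'\le C\delta'.$$
Together with (23) at scale $\delta'$, these bounds imply
$$\|\Phi_\delta*\nu_n-\nu_\infty\|_1\le C\delta^c\qquad\text{for }n\ge n(\delta). \tag{24}$$

Finally, let $r$ be small and choose a dyadic $\delta\in[r^{1+\epsilon},2r^{1+\epsilon})$. Since $\int\Phi=1$, we have $\|U_r-U_r*\Phi_\delta\|_1\le C\delta/r$. Using (23) at a scale comparable to $\sqrt r$, we also have $\|U_r*\nu_\infty-\nu_\infty\|_1\le Cr^c$. By (24),
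$$\|U_r*\nu_n-\nu_\infty\|_1\le C\frac\delta r+\|\Phi_\delta*\nu_n-\nu_\infty\|_1+\|U_r*\nu_\infty-\nu_\infty\|_1\le Cr^c$$
whenever $n\ge(1+\epsilon)^2H^{-1}\ln(1/r)$. For $r$ bounded away from $0$, the estimate holds after enlarging $C$. Since $\epsilon$ can be taken arbitrarily small, (11) follows.
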